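# Singular Stationary Laws Are Dense among Affine Stochastic Recursive Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recursion $\Gamma_n=A_n\Gamma_{n-1}+B_n$ with i.i.d. coefficients. If its stationary law $\pi$ is singular and $A\ne0$, then the chain stays at total variation distance 1 from $\pi$, even when started from a smooth density. We show that this is typical in the sense of Baire. Fix $0<a<b<1$, and give the laws of $(A,B)$ on $[a,b]\times[-1,1]$ the weak topology. Then the laws for which $\pi$ has Hausdorff dimension less than one are dense, and those for which $\pi$ is singular form a dense $G_\delta$. The same holds among laws with $A$ and $B$ independent. It also holds in the square of parameters $(a_1,a_2)\in(0,1)^2$, when $A$ takes these two values with fixed irrational probabilities and $B$ is a fixed, independent, bounded integer variable with non-negative characteristic function. In the other direction, assume the usual logarithmic moment and contraction conditions, and no common fixed point. If the law of $A$ has positive dimension, then $\pi$ has a density, and the chain converges to it in total variation from every initial density.

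**Keywords.** Markov chain, stochastic recursive sequence, total variation, perpetuity, self-similar measure, singularity, entropy.

## 1. Introduction.

This paper is about the real-valued Markov chain

$$\Gamma_n=A_n\Gamma_{n-1}+B_n\,,\tag{1}$$

where the pairs $(A_n,B_n)$ are independent copies of a pair $(A,B)$. If $\mathbf E\log|A|<0$ and $\mathbf E\log^+|B|<\infty$, then $\Gamma_n$ converges weakly to the law $\pi$ of

$$W=\sum_{k\ge1}A_1\cdots A_{k-1}B_k$$

(see Diaconis and Freedman, 1999). Roberts and Rosenthal (2002) wrote $A=f(X,Y)$ and $B=g(X,Y)$, and studied when weak convergence improves to convergence in the total variation distance $\|\cdot\|$. Their one-shot coupling achieves this by using a density in the noise; see also Sixta and Rosenthal (2022). They noted that some hypothesis is needed, since one copy of the chain might remain discrete while the other has a density.

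Discreteness can be removed by giving $\Gamma_0$ a density. A more serious obstruction is that $\pi$ may be singular. In that case, if $A\ne0$, we have $\|\mathcal L(\Gamma_n)-\pi\|=1$ for all $n$ and every initial density. Deciding when $\pi$ is singular is an old problem (see Alsmeyer, Iksanov and Rösler, 2009).

Singularity is forced when the entropy of $(A,B)$ is smaller than the contraction rate $-\mathbf E\log|A|$. Otherwise, most known results suggest that it is exceptional. For constant $A=\lambda\in(\frac12,1)$ and fair signs $B=\pm1$, Erdős (1939) proved singularity when $1/\lambda$ is a Pisot number, which requires $\lambda<0.76$. Solomyak (1995) proved absolute continuity for almost every $\lambda$. Saglietti, Shmerkin and Solomyak (2018) extended this to almost every choice of several multipliers, and Kittle and Kogler (2024) gave explicit absolutely continuous examples. In dimension three and higher, Lindenstrauss and Varjú (2016) showed that all sufficiently weak contractions give a density, provided the rotation parts have a spectral gap. Exceptional parameters for two multipliers were found by Neunhäuserer (2011). Simon and Vágó (2019) found residual sets of singular parameters in certain families whose common multiplier is the reciprocal of an integer.

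We show that on the line singularity occurs everywhere, however weak the contraction. Write $\dim\pi$ for the least Hausdorff dimension of a Borel set of full $\pi$-measure.

Our main result (Theorem 8) concerns all laws of $(A,B)$ on $[a,b]\times[-1,1]$, where $0<a<b<1$ are arbitrary. Every such law is a weak limit of finitely supported laws on the same rectangle with $\dim\pi<1$, and $\pi$ is singular for a dense $G_\delta$ of laws. For instance, there are continuous, strictly increasing functions $f$ and $g$, with $0.99\le f\le0.999$, such that

$$\Gamma_n=f(X_n)\Gamma_{n-1}+g(Y_n)$$

has a singular stationary law when the $X_n$ and $Y_n$ are independent and uniform.

The phenomenon already occurs with two parameters (Theorem 6). Let $A$ equal $a_1$ or $a_2$ with fixed irrational probabilities. Let $B$ be independent, bounded and integer-valued, with non-negative characteristic function. Then $\dim\pi<1$ for a dense set of $(a_1,a_2)\in(0,1)^2$. We know of no earlier singular examples with fixed non-degenerate translations and probabilities, and multipliers arbitrarily close to 1.

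Thus a non-atomic multiplier does not guarantee a density. Theorem 11 shows that a multiplier of positive dimension does, and that it gives total variation convergence from every initial density. This needs only the logarithmic conditions above, with $\mathbf E\log|A|$ finite, and the absence of a common fixed point. The dependence between $A$ and $B$ is arbitrary.

## 2. A Simple Illustrative Example.

Write $e(x)=e^{2\pi ix}$ and $\varphi(\xi)=\mathbf E\,e(\xi W)$.

Suppose first that $A=\frac12$, and that $B$ is symmetric on $\{-1,0,1\}$ with $\mathbf P(B=0)>\frac12$. Since $B$ is an integer, $\varphi(2^n)=\varphi(1)>0$ for all $n$, so $\pi$ has no density. This is the argument of Erdős. It is unavailable once $A$ takes two multiplicatively independent values, because then $\varphi(\xi)\to0$ for every non-degenerate self-similar law (Li and Sahlsten, 2022).

Now let $A$ and $B$ be independent, with

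$$\mathbf P(A=\tfrac89)=\tfrac38,\quad\mathbf P(A=\tfrac34)=\tfrac58,\qquad\mathbf P(B=0)=\tfrac12,\quad\mathbf P(B=1)=\mathbf P(B=-1)=\tfrac14.\tag{2}$$

The support of $\pi$ is $[-9,9]$, and the entropy of $(A,B)$ is more than seven times the contraction rate. Nevertheless $\dim\pi<1$. Here is an outline; the proof is in Sections 3 and 4.

Write $A=2^{-I}3^{-J}$. Then $\mathbf EI=\mathbf EJ=\frac18$. So $1/A$ is never an integer, but $1/(A_1\cdots A_n)$ is an integer for all large $n$. These integers trace a random path through the array of frequencies $2^i3^j$, and $W$ is biased at the frequencies on the path.

The path is unknown, so each individual Fourier coefficient is small. However, its first $n$ steps lie in a known strip of about $n^{3/2}$ frequencies. The sum of the characters over this strip has mean at least of order $n$ under $\pi$. Under Lebesgue measure its fluctuations are only of order $n^{3/4}$. This discrepancy forces a loss of entropy, and hence of dimension.

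Summing over a strip in this way is familiar from the detection of a hidden path (Arias-Castro, Candès, Helgason and Zeitouni, 2008) and from directed polymers (Lacoin, 2010).

## 3. Resonant Recursions.

Call $(A,B)$ *resonant* if it takes finitely many values, $0<A<1$, $B$ is an integer, and

$$A=p^{-I}q^{-J},\qquad\mathbf EI>0,\quad\mathbf EJ>0,$$

where $p,q\ge2$ are fixed coprime integers and $I,J$ are integer random variables. We use the notation

$$S_n=\sum_{k=1}^n(I_k,J_k),\qquad m=(\mathbf EI,\mathbf EJ),\qquad\chi=-\mathbf E\log A,$$

$$u(v)=p^{v_1}q^{v_2}\quad(v\in\mathbf Z^2),\qquad\mathcal Q=\{0,1,2,\dots\}^2.$$

Thus $A_1\cdots A_n=1/u(S_n)$, and $u(v)$ is an integer exactly when $v\in\mathcal Q$. We write $H$ for Shannon entropy. The letters $c,C$ denote positive constants which may change from line to line.

Our first lemma adapts the entropy argument of Garsia (1963). The control of denominators by the drifts of the prime exponents goes back to Brofferio (2006).

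**Lemma 1.** *If $(A,B)$ is resonant and $\dim\pi=1$, then for all large integers $N$,*
$$H(\lfloor NW\rfloor)\ge\log N-C\log\log N.$$

**Proof.** Let $W_n$ be the sum of the first $n$ terms of $W$, and let $G_n$ be the random map $x\mapsto x/u(S_n)+W_n$. We first recall why

$$\dim\pi\le H(G_n)/(n\chi).\tag{3}$$

The variable $W$ is the limit of the compositions of i.i.d. copies of $G_n$. By the law of large numbers, the first $k$ copies map the support of $\pi$ into an interval of length $e^{-k(n\chi+o(1))}$ which contains $W$. The $\pi$-measure of this interval is at least the probability of those $k$ maps, which is $e^{-k(H(G_n)+o(1))}$. This bounds the local dimension of $\pi$ almost everywhere, and gives (3). In our case, therefore, $H(G_n)\ge n\chi$.

Let $n$ be the least integer with $(\max A)^n\le1/N$. Then $n\le C\log N$ and $|W-W_n|\le C/N$. Let $M_n$ be the coordinatewise maximum of $S_0,\dots,S_n$. Then $u(M_n)W_n$ is an integer, and $u(M_n)\ge N$. So, given $S_n$, $M_n$ and $\lfloor NW\rfloor$, there are at most $Cu(M_n)/N$ possible values of $G_n$. The pair $(S_n,M_n)$ has $O(n^4)$ possible values. Hence

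$$n\chi\le H(G_n)\le C\log n+H(\lfloor NW\rfloor)+\mathbf E\log u(M_n)-\log N.$$

By time reversal, each coordinate of $M_n-S_n$ is distributed as minus the minimum up to time $n$ of a random walk with bounded steps and positive drift. Its mean is therefore bounded. So $\mathbf E\log u(M_n)\le n\chi+C$, and the result follows. ∎

The next lemma bounds the same entropy from above. The use of martingales for these frequencies is in the spirit of Gundy and Varopoulos (1976).

**Lemma 2.** *Let $T\subset\mathcal Q$ be finite and non-empty, and let $N\ge\sum_{v\in T}u(v)$ be an integer. Then*
$$H(\lfloor NW\rfloor)\le\log N-c\,|T|^{-1/2}\Big|\sum_{v\in T}\varphi(u(v))\Big|+C,$$
*where $c$ and $C$ do not depend on $T$ or $N$.*

**Proof.** Let
$$F(x)=|T|^{-1/2}\sum_{v\in T}\operatorname{Re}\big(\theta\,e(u(v)x)\big),$$
where $|\theta|=1$ is chosen so that $\mathbf EF(W)=|T|^{-1/2}|\sum_T\varphi(u(v))|$.

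We use the inequality
$$\Big\|\sum d_i\Big\|_r^2\le(r-1)\sum\|d_i\|_r^2,\qquad r\ge2,$$
for real martingale differences (Rio, 2009, Theorem 2.1). Work on $[0,1]$ with Lebesgue measure. Conditioning on $p^ix\bmod1$ retains exactly the frequencies divisible by $p^i$. Since $p$ and $q$ are coprime, grouping the terms of $F$ according to $v_1$ gives reverse martingale differences. Within each group, the individual terms are reverse martingale differences for the filtration generated by $q^jx\bmod1$. Each term is bounded by $|T|^{-1/2}$, so two applications of the inequality give $\|F\|_r\le r-1$ for $r\ge2$. With $c=1/(2e)$, it follows that

$$\int_0^1e^{cF}\,dx\le\sum_{r\ge0}\frac{(cr)^r}{r!}\le2.$$

Let $W'=(\lfloor NW\rfloor+V)/N\bmod1$, where $V$ is independent and uniform on $[0,1]$. Since $F$ is periodic and $|F'|\le2\pi N$, we have $|F(W')-F(W)|\le2\pi$. The relative entropy of $W'$ with respect to Lebesgue measure is
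$$D=\log N-H(\lfloor NW\rfloor\bmod N).$$
The Gibbs variational inequality gives $c\,\mathbf EF(W')\le D+\log2$. Finally, $H(\lfloor NW\rfloor)\le H(\lfloor NW\rfloor\bmod N)+C$, because $W$ is bounded. ∎

Define the strip and the normalised sum

$$T_n=\{v\in\mathcal Q:\ |v-km|\le n^{2/3}\text{ for some }0\le k\le n\},\qquad\Sigma_n=\frac1n\sum_{v\in T_n}\varphi(u(v)).$$

The strip depends only on the law of $A$. We thus obtain

**Theorem 3.** *If $(A,B)$ is resonant and $\limsup_n|\Sigma_n|>0$, then $\dim\pi<1$.*

**Proof.** We have $|T_n|\le Cn^{5/3}$, and $u(v)\le e^{Cn}$ on $T_n$. So Lemma 2 applies to $T_n$ with $N=\lceil e^{C'n}\rceil$, for a suitable $C'$. If $\dim\pi=1$, then Lemmas 1 and 2 give $n^{1/6}|\Sigma_n|\le C\log n$. Hence $\Sigma_n\to0$. ∎

## 4. Recursions with Two Multipliers.

Let $\beta(\alpha,\xi)=\mathbf E[e(\xi B)\mid A=\alpha]$. Conditioning on all the multipliers gives

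$$\varphi(u(v))=\mathbf E\prod_{k\ge0}\beta\big(A_{k+1},u(v-S_k)\big).\tag{4}$$

The factors with $v-S_k\in\mathcal Q$ are equal to 1. Since both drifts are positive, we may fix $v_0\in\mathcal Q$ so large that

$$\mathbf P(v_0+S_k\in\mathcal Q\text{ for all }k\ge0)\ge\tfrac12.$$

**Lemma 4.** *Suppose that $(A,B)$ is resonant and $\beta\ge0$. Suppose also that some value $\alpha$ of $A$ satisfies $\beta(\alpha,u(v_0)\alpha^j)>0$ for all $j\ge0$. Then $\liminf_n\Sigma_n>0$, and so $\dim\pi<1$.*

**Proof.** The function $\varphi$ is non-negative, and it is positive near 0. Restricting (4) to the event $A_1=\dots=A_j=\alpha$, with $j$ large, shows that $\varphi(u(v_0))>0$.

For $v\in\mathcal Q$, let $E_k$ be the event that $v-S_k=v_0$ and $v-S_j\in\mathcal Q$ for all $j\le k$. These events are disjoint, because $u(S_k)$ is strictly increasing. By (4) and the Markov property,
$$\varphi(u(v))\ge\varphi(u(v_0))\sum_{k=1}^n\mathbf P(E_k).$$
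Reversing the order of the increments gives
$$\mathbf P(E_k)=\mathbf P(v_0+S_k=v,\ v_0+S_j\in\mathcal Q\text{ for all }j\le k).$$
By Chebyshev's inequality, the sum of this over $v\in T_n$ is at least $\frac12-O(n^{-1/3})$, uniformly for $k\le n$. Hence $\liminf\Sigma_n\ge\varphi(u(v_0))/2$. ∎

In example (2) we have $\beta(\alpha,\xi)=\cos^2(\pi\xi)$, which vanishes only on $\frac12+\mathbf Z$. The numbers $u(v_0)(8/9)^j$ have odd denominators. So Lemma 4 applies, and $\dim\pi<1$ as claimed.

To pass from dense sets to residual sets, we use a standard observation (compare Peres, Schlag and Solomyak, 2000; Simon and Vágó, 2019).

**Lemma 5.** *If probability measures on $\mathbf R$ depend weakly continuously on a parameter, then the parameters for which the measure is singular form a $G_\delta$ set.*

**Proof.** A law is singular if and only if, for each $j$, it gives mass greater than $1-1/j$ to some open set of Lebesgue measure less than $1/j$. For fixed $j$ this is an open condition. ∎

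If $B$ is uniformly bounded and $|A|\le b<1$, then the series $W$ converges uniformly. So $\pi$ depends weakly continuously on the law of $(A,B)$.

**Theorem 6.** *Fix an irrational $w\in(0,1)$, and a bounded integer random variable $B$ with $\mathbf E\,e(\xi B)\ge0$ for all real $\xi$. Let $A$ be independent of $B$, equal to $a_1$ with probability $w$ and to $a_2$ otherwise. Then $\dim\pi<1$ for a dense set of rational pairs $(a_1,a_2)\in(0,1)^2$. The pairs for which $\pi$ is singular form a dense $G_\delta$ in $(0,1)^2$.*

**Proof.** Take consecutive continued fraction convergents
$$\frac kl>\frac w{1-w}>\frac{k'}{l'},\qquad kl'-k'l=1,\quad l'\ge l,$$
with $l$ large. Given a target pair, put $x_i=-\log a_i$. We make two small changes.

First, multiply $(x_1,x_2)$ by a factor $1+O(1/l)$ so that $kx_1+lx_2=\log p$, where $p\ge2$ is a power of 2.

Second, let $q$ be an odd integer nearest to $\exp(k'x_1+l'x_2)$. Then $\log q=k'x_1+l'x_2+\epsilon$, with $|\epsilon|\le Ce^{-cl}$. Replace $(x_1,x_2)$ by $(x_1-l\epsilon,\,x_2+k\epsilon)$.

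We now have $kx_1+lx_2=\log p$ and $k'x_1+l'x_2=\log q$. The new multipliers are therefore
$$a_1=p^{-l'}q^{\,l},\qquad a_2=p^{\,k'}q^{-k},$$
and they tend to the target as $l\to\infty$. Moreover
$$\mathbf EI=wl'-(1-w)k'>0,\qquad\mathbf EJ=(1-w)k-wl>0,$$
so $(A,B)$ is resonant.

Each number $u(v_0)a_2^j$ is either an integer or has denominator at least $q$. The fixed trigonometric polynomial $\mathbf E\,e(\xi B)$ has finitely many zeros modulo 1, and none is an integer. Since $q\to\infty$, Lemma 4 applies with $\alpha=a_2$ when $l$ is large. This proves the first statement, and Lemma 5 gives the second. ∎

**Remark.** With $B$ as in (2) and constant $A=2^{-1/j}$, the variable $W$ is a sum of $2j$ independent uniform variables. By Theorem 6, an arbitrarily small random perturbation of this multiplier can destroy the density.

Also, a dense $G_\delta$ contains algebraically independent pairs arbitrarily near $(1,1)$. For these, $G_n$ and the multipliers determine $B_1,\dots,B_n$, so $H(G_n)\ge nH(B)$. Thus $\pi$ can be singular although the ratio in (3) stays above any prescribed constant for all $n$.

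## 5. Density among All Recursions.

For general $B$, the terms in (4) may cancel. We shall join the given law of $B$ to one with a positive characteristic function, and use analytic continuation along the segment. This requires a bound on $\Sigma_n$ which is uniform in $n$.

In this section $p=2$ and $q=3$. Fix the law of a resonant multiplier $A$, with $a\le A\le b<1$. Let $\Delta$ be a common denominator of its values, and let $L\ge1$ be an integer bounding $|I|$ and $|J|$.

For $v\in\mathbf Z^2$, put $\xi_k=u(v-S_k)$, so that $\xi_k=A_k\xi_{k-1}$. Write $\xi_k=n_k+\epsilon_k$, where $n_k$ is a nearest integer. Call the time $k$ *near* if $|\epsilon_k|<1/(2\Delta)$, and *far* otherwise. Let $R(v)$ be the number of far times.

If $k-1$ and $k$ are both near, then $n_k-A_kn_{k-1}$ is a multiple of $1/\Delta$ of modulus less than $1/\Delta$. It is therefore zero, and

$$\epsilon_k=A_k\epsilon_{k-1}.\tag{5}$$

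There are at most $R(v)+1$ runs of near times, so (5) gives

$$\sum_{k\ge0}|\epsilon_k|\le\frac{R(v)+1}{1-b}.\tag{6}$$

The following count is related to the digit-change arguments of Varjú and Yu (2022).

**Lemma 7.** *There is $\delta\in(0,1)$, depending only on the law of $A$, such that*
$$\sum_{v\in T_n}\mathbf E\,\delta^{R(v)}\le Cn,\qquad n\ge1.$$

**Proof.** Put $\psi(v)=\mathbf E\,\delta^{R(v)}$. Let $\partial$ be the set of points outside $\mathcal Q$ which the walk $v-S_k$ can reach from $\mathcal Q$ in one step. The walk must leave $\mathcal Q$, since $\xi_k\to0$. The Markov property at the exit time gives

$$\sum_{v\in T_n}\psi(v)\le\sum_{y\in\partial}\psi(y)\sum_{k\ge0}\mathbf P(y+S_k\in T_n).$$

For $y\in\partial$ we have $u(y+S_k)\ge ab^{-k}$, while $u\le e^{Cn}$ on $T_n$. So the inner sum is at most $Cn$. It remains to prove that $\sum_{y\in\partial}\psi(y)<\infty$.

Apart from finitely many points, $\partial$ consists of points $(-i,h)$ and $(h,-i)$, with $1\le i\le L$ and $h$ large. We show that $\psi(-i,h)\le Ch^{-2}$. The other case is the same, with 2 and 3 exchanged.

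Let $c_0=\frac12\min(\mathbf EI,\mathbf EJ)$. By Hoeffding's inequality, outside an event of probability at most $Ce^{-c\sqrt h}$, both coordinates of $S_k=(S_k^1,S_k^2)$ are at least $c_0k$ for all $k\ge\sqrt h$. Assume that this holds. For $\sqrt h\le k\le h/L$, the number
$$\xi_k=3^{\,h-S_k^2}\big/2^{\,i+S_k^1}$$
is a dyadic rational. It is not an integer, and its denominator is at most $2^{2Lk}$.

Suppose that all times in $[j,k]\subset[\sqrt h,h/L]$ are near. The numerator of $\epsilon_j$ is non-zero and has modulus at most $2^{2Lj}$. By (5),
$$\epsilon_k=\epsilon_j\,2^{-(S_k^1-S_j^1)}\,3^{-(S_k^2-S_j^2)}.$$
Since $\epsilon_k$ is dyadic, $S_k^2-S_j^2$ is at most the exponent of 3 in that numerator. Hence $c_0k-Lj\le Cj$.

Consequently there is an integer $\Lambda\ge2$, depending only on the law of $A$, such that every interval $[j,\Lambda j]\subset[\sqrt h,h/L]$ with $j$ an integer contains a far time. For large $h$ there are at least $c_1\log h$ disjoint intervals of this kind. Taking $\delta\le e^{-2/c_1}$ gives $\psi(-i,h)\le h^{-2}+Ce^{-c\sqrt h}$. ∎

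Fix $0<a<b<1$. Let $\mathcal M$ be the set of laws of $(A,B)$ on $[a,b]\times[-1,1]$, and let $\mathcal M_0$ be the subset of product laws. Both are compact and metrisable in the weak topology.

**Theorem 8.** *In each of $\mathcal M$ and $\mathcal M_0$, the finitely supported laws with $\dim\pi<1$ are dense, and the laws for which $\pi$ is singular form a dense $G_\delta$. For each of these laws, and every $\Gamma_0$ with a density,*
$$\|\mathcal L(\Gamma_n)-\pi\|=1\qquad\text{for all }n.$$

**Proof.** By Lemma 5, it suffices to prove the first statement. Each step below preserves the independence of the two coordinates, if they were independent to begin with.

*Step 1: the multiplier.* The numbers $2^i3^j$ are dense in $(0,\infty)$. So we may start from a finitely valued pair $(\tilde A,\tilde B)$, with $|\tilde B|<1$ and $\tilde A=2^{-\tilde I}3^{-\tilde J}\in(a,b)$.

Let $\tilde m$ be the mean of $(\tilde I,\tilde J)$, and let $\ell(v)=v_1\log2+v_2\log3$. Since $\ell(\tilde m)>0$, there is $m^*\in(0,\infty)^2$ with $\ell(m^*)=\ell(\tilde m)$.

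Choose non-zero $z_j\in\mathbf Z^2$ with $\ell(z_j)\to0$. Then $|z_j|\to\infty$, and the directions of the $z_j$ approach the kernel of $\ell$. Put $\theta_j=|m^*-\tilde m|/|z_j|$. After changing the signs of the $z_j$ if necessary, we have $\theta_jz_j\to m^*-\tilde m$.

Obtain $A$ by dividing $\tilde A$ by $u(z_j)$ with probability $\theta_j$, independently of everything else. For large $j$, the variable $A$ lies in $[a,b]$, is as close to $\tilde A$ as we like, and has both drifts positive. Fix this $A$, and with it $\Delta$ and $\delta$.

*Step 2: the translation.* Let $D$ be an independent sum of $r$ i.i.d. variables, each equal to 0 with probability $\frac34$ and to $\pm1$ with probability $\frac18$ each. Its characteristic function is
$$\kappa(\xi)=\Big(\frac{3+\cos2\pi\xi}4\Big)^r>0.$$
Choose $r$ so that $\kappa(\xi)\le\delta/2$ whenever $\xi$ is at distance at least $1/(2\Delta)$ from $\mathbf Z$.

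Next take a large integer $K$, and let $B^0$ be an integer nearest to $K\tilde B$. For $t\in[0,1]$, use an independent coin to set
$$B^{(t)}=\begin{cases}D&\text{with probability }t,\\ B^0+D&\text{with probability }1-t.\end{cases}$$
The pair $(A,B^{(t)})$ is resonant. For large $K$ and small $t$, the law of $(A,B^{(t)}/K)$ lies in $\mathcal M$ and is close to the law of $(A,\tilde B)$. Dividing the translation by $K$ only rescales $\pi$. So it is enough to fix $K$, and to find arbitrarily small $t>0$ for which Theorem 3 applies to $(A,B^{(t)})$.

*Step 3: analytic continuation.* Let $\beta^0(\alpha,\xi)=\mathbf E[e(\xi B^0)\mid A=\alpha]$. For $B^{(t)}$, the factors in (4) are
$$\beta_t(\alpha,\xi)=\kappa(\xi)\big(t+(1-t)\beta^0(\alpha,\xi)\big).$$
This makes sense for complex $t$. Since $\xi_k\le b^k\xi_0$, the product in (4) converges uniformly over the multipliers and over bounded sets of $t$. So the corresponding sums $\Sigma_n(t)$ are entire functions.

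Let $\mathcal U$ be the set of complex $t$ at distance less than $\eta$ from $[0,1]$. Since $B^0$ is an integer with $|B^0|\le K$, for $t\in\mathcal U$ we have
$$|t+(1-t)\beta^0(\alpha,\xi_k)|\le1+\eta\,|1-\beta^0(\alpha,\xi_k)|\le\exp(2\pi\eta K|\epsilon_k|).$$
Choose $\eta$ so that $\exp(2\pi\eta K/(1-b))\le2$. By (6) and the choice of $r$,
$$\prod_{k\ge0}|\beta_t(A_{k+1},\xi_k)|\le(\delta/2)^{R(v)}\,2^{R(v)+1}=2\,\delta^{R(v)}.$$
Lemma 7 now shows that the functions $\Sigma_n$ are uniformly bounded on $\mathcal U$. By Montel's theorem, a subsequence converges on $\mathcal U$ to an analytic function $\Sigma$.

At $t=1$ we have $\beta_t=\kappa>0$, so Lemma 4 gives $\Sigma(1)>0$. Since $\mathcal U$ is connected, the zeros of $\Sigma$ are isolated. Hence $\Sigma(t)\ne0$ for all sufficiently small $t>0$, and Theorem 3 gives $\dim\pi<1$ for these $t$. ∎

**Corollary 9.** *For any $0<a<b<1$, there are increasing homeomorphisms $f:[0,1]\to[a,b]$ and $g:[0,1]\to[-1,1]$ such that the chain $\Gamma_n=f(X_n)\Gamma_{n-1}+g(Y_n)$, with all $X_n,Y_n$ independent and uniform on $[0,1]$, has a singular stationary law.*

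**Proof.** The non-atomic laws with full support form a dense $G_\delta$ among the laws on a compact interval. By Theorem 8 and Baire's theorem, some product of two such laws has singular $\pi$. Take $f$ and $g$ to be their quantile functions. ∎

**Remark.** The approximation in Theorem 8 does not keep the number of atoms bounded. Theorem 6 does, but it does not cover fair signs $B=\pm1$ or rational $w$. Neither theorem decides the question for a constant multiplier near 1.

## 6. Multipliers of Positive Dimension.

We now allow a general pair $(A,B)$, and assume that

$$-\infty<\mathbf E\log|A|<0,\qquad\mathbf E\log^+|B|<\infty,\qquad\mathbf P(Az+B=z)<1\ \text{ for all }z\in\mathbf R.\tag{7}$$

We identify $(A,B)$ with the map $x\mapsto Ax+B$, and write $\mu$ for its law. Convolution refers to composition of maps.

We use the following theorem of Bourgain (2010), in the form given by Orponen, de Saxcé and Shmerkin (2023, Corollary 1.10). Let $V_1,\dots,V_k$ be bounded i.i.d. real variables, with $k\ge2$ and $\mathbf E|V_1-V_2|^{-s}<\infty$, where $0<s\le1$ and $ks>1$. Then

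$$\mathbf E\,e(\xi V_1\cdots V_k)\to0\qquad\text{as }|\xi|\to\infty.\tag{8}$$

We also use the familiar fact that commutators of affine maps of the line are translations. For a function $\psi$ on $\mathbf R$, write $\|\psi\|_*^2=\int\xi^2|\psi(\xi)|^2\,d\xi$.

**Lemma 10.** *Assume (7), and suppose that $\dim\mathcal L(A)>0$. Then there are $n_0\ge1$, $\theta\in(0,1)$, and a probability law $\lambda$ with $\theta\lambda\le\mu^{*n_0}$, having the following property. Let $\psi$ be the characteristic function of a random variable, with $\|\psi\|_*<\infty$. Let $\mathcal T\psi$ be the characteristic function of its image under an independent map of law $\lambda$. Then for every $\epsilon>0$,*
$$\|\mathcal T\psi\|_*\le\epsilon\|\psi\|_*+C_\epsilon,$$
*where $C_\epsilon$ does not depend on $\psi$.*

**Proof.** The law of $A$ has positive lower local dimension on a set of positive measure. So we can restrict $\mu$ to obtain a non-zero measure $\mu_0$, under which $|A|$ is bounded away from 0 and $\infty$, and such that $\mu_0(A\in E)\le C|E|^\sigma$ for all intervals $E$, with $\sigma>0$. Two independent maps $g,g'$ drawn from $\mu_0$ almost surely have different slopes, and so agree at exactly one point $x$.

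We claim that, after restricting $\mu_0$ further if necessary, there is a non-zero measure $\mu_1$ with three properties. It is dominated by $\mu$ or by $\mu^{*2}$. Its slopes are bounded away from 0 and $\infty$ in modulus. And for almost every such $x$, the variable $s^{-1}(x)$ is non-atomic when $s$ is drawn from $\mu_1$.

If $\mu_0$ charges no set of the form $\{g:g(x_0)=y_0\}$, take $\mu_1=\mu_0$. Otherwise restrict $\mu_0$ to such a set. Then $x=x_0$, and $s^{-1}(z)$ is non-atomic under $\mu_0$ for every $z\ne y_0$. If $x_0\ne y_0$, again take $\mu_1=\mu_0$. If $x_0=y_0$, take $\mu_1=\mu'*\mu_0$, where $\mu'$ is a non-zero restriction of $\mu$ to maps which move $x_0$ and have suitably bounded slopes. Such a $\mu'$ exists by (7). This proves the claim.

Let $\lambda$ be the normalisation of $\mu_0*\mu_1*\mu_0^{*k}$, with $k$ large. For $g(x)=\alpha x+\zeta$, put
$$U_g\psi(\xi)=|\alpha|^{3/2}e(\zeta\xi)\,\psi(\alpha\xi).$$
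This is a unitary representation for $\|\cdot\|_*$. Reweight the factors of $\lambda$ by $|\alpha|^{-3/2}$ and normalise them. Then $\mathcal T$ is a constant multiple of $\mathbf E\,U_gU_sU_r$, where $g,s,r$ are independent and $r$ is a composition of $k$ i.i.d. maps.

Let $g',s'$ be independent copies of $g,s$, and put $h=g'^{-1}g$. Applying Jensen's inequality in $(s,r)$ gives
$$\|\mathcal T\psi\|_*^2\le C\,\mathbf E\,\langle U_{s^{-1}hs}U_r\psi,\,U_r\psi\rangle_*.$$
Now average over $s$ first, and apply the Cauchy–Schwarz inequality. This gives
$$\|\mathcal T\psi\|_*^4\le C\|\psi\|_*^2\ \mathbf E\,\langle U_{r^{-1}\tau r}\psi,\,\psi\rangle_*,\qquad\tau=(s'^{-1}hs')^{-1}(s^{-1}hs).$$

The two conjugates of $h$ have the same slope, which is not 1. Their fixed points $s^{-1}(x)$ and $s'^{-1}(x)$ are almost surely different. So $\tau$ is a translation by some $t\ne0$, independent of $r$. If $\alpha_r$ is the slope of $r$, then the last expectation equals
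$$\int\gamma(\xi)\,\xi^2|\psi(\xi)|^2\,d\xi,\qquad\gamma(\xi)=\mathbf E\,e(\xi t/\alpha_r).$$
For large $k$, (8) applies to the reciprocal slopes. Dominated convergence then gives $\gamma(\xi)\to0$. Since $|\psi|\le1$, for every $\epsilon>0$ the integral is at most $\epsilon\|\psi\|_*^2+C_\epsilon$. The result follows. ∎

**Theorem 11.** *Assume (7), and suppose that the law of $A$ is not concentrated on a set of Hausdorff dimension zero. Then $\pi$ is absolutely continuous, and $\|\mathcal L(\Gamma_n)-\pi\|\to0$ whenever $\Gamma_0$ has a density.*

**Proof.** By approximation in $L^1$, we may assume that the initial density is smooth and compactly supported.

Divide time into blocks of length $n_0$. With probability $\theta$, mark a block and draw its map from $\lambda$. Otherwise draw its map from $(\mu^{*n_0}-\theta\lambda)/(1-\theta)$. Condition on the marks and on the maps of the unmarked blocks.

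Let $N_j$ be the norm $\|\cdot\|_*$ of the conditional characteristic function of $\Gamma_{jn_0}$. By Lemma 10,
$$N_j\le Z_jN_{j-1}+C_\epsilon,$$
where $Z_j=\epsilon$ for a marked block, and $Z_j=|\alpha|^{-3/2}$ for an unmarked block of slope $\alpha$. The $Z_j$ are i.i.d., and by (7) we have $\mathbf E\log Z_j<0$ when $\epsilon$ is small. Hence the sequence $N_j$ is tight.

Given $\eta>0$, choose $M$ with $\mathbf P(N_j>M)\le\eta$ for all $j$, and average over the event $N_j\le M$. This writes $\mathcal L(\Gamma_{jn_0})$ as a measure of mass at most $\eta$, plus a measure with density $\rho_j$ satisfying $\|\rho_j'\|_2\le2\pi M$. The $\rho_j$ are equicontinuous, uniformly bounded and tight, so they are relatively compact in $L^1$.

Thus the laws of $\Gamma_{jn_0}$ are relatively compact in total variation. They converge weakly to $\pi$, so they converge in total variation, and $\pi$ has a density. Finally, $\|\mathcal L(\Gamma_n)-\pi\|$ is non-increasing in $n$. ∎
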